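\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dn}{\Delta_n}
\newcommand{\Di}{\Delta^n_i}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Resolution Limits for High-Frequency Option Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

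\begin{document}
\maketitle

\begin{abstract}
We determine how accurately short-dated options reveal the high-frequency increments of spot variance. The log-price and its spot variance are It\^o semimartingales with bounded characteristics, the price jumps have activity at most $r\in[1,2)$, and options with tenor of order $T$ are sampled at any step $\Delta\le T$. If the drift, jump and leverage coefficients are $\frac12$-H\"older in mean square, then the increments of option-implied and spot variance differ, apart from a negligible drift, by errors whose squares sum to $O(T^{2-r})$. No deep It\^o semimartingale structure is needed. If $r>1$ and the spot characteristic exponent is a semimartingale with H\"older leverage, the bound improves to $(T/\log T^{-1})^{2-r}$, and a converse shows that this is optimal. As a consequence, finite variation volatility jumps can be tested against stable-like infinite variation ones even if the price jumps have infinite variation. For the second class, with a pricing kernel bounded in $L^2$, polynomially small $T$, and option prices quoted by moneyness with small Gaussian errors, we show that the minimax resolution of such tests is
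\[
\sqrt{\Delta\log\Delta^{-1}}\ \vee\ (T/\log T^{-1})^{2-r}.
\]
If also $\Delta\le T^2$, the minimax rate for the index $\beta$ of stable-like volatility jumps is $(T/\log T^{-1})^{\beta(2-r)/4}$.
\end{abstract}

\section{Introduction}

Options that expire within days are quoted throughout the trading session and can serve as a high-frequency record of volatility. Let $x$ be the log-price of an asset, let $\E_t$ be risk-neutral conditional expectation, and set interest and dividend rates to zero. The price per unit of strike of the out-of-the-money option with expiry $\tau$ and log-moneyness $k$ is
\[
O_{t,\tau}(k)=\begin{cases}\E_t[(1-e^{x_\tau-x_t-k})_+]&\text{if }k\le0,\\ \E_t[(e^{x_\tau-x_t-k}-1)_+]&\text{if }k>0.\end{cases}
\]
The spanning formula of \citet{CM} gives
\begin{equation}\label{span}
\LL_{t,\tau}(u)=\E_t[e^{\ii u(x_\tau-x_t)}]=1-(u^2+\ii u)\int_\R e^{\ii uk}O_{t,\tau}(k)\,dk .
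\end{equation}
For a small tenor $\tau-t\asymp T$ and $u\asymp T^{-1/2}$, \citet{T19} estimates the spot variance $c_t$ by
\begin{equation}\label{V}
V_{t,\tau}=-\frac{2}{u^2(\tau-t)}\log|\LL_{t,\tau}(u)| .
\end{equation}

Inference on volatility dynamics requires the \emph{increments} of $V$ over a step $\Delta$ to be close to those of $c$. \citet{CT23} prove this for $\Delta=o(T)$ when $x$ is a deep It\^o semimartingale. This means that its coefficients, the coefficients of those coefficients, and so on for at least three layers, are It\^o semimartingales. They use their expansion to estimate volatility of volatility and leverage \citep{CT24}, and to test whether volatility jumps have finite variation. Their test requires $T\asymp\sqrt\Delta$ and price jumps of finite variation. In view of the lower bound of \citet{JR}, they regard a nonparametric extension to infinite variation price jumps as seemingly hopeless.

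The goal of this paper is to find out to what extent options make volatility observable. Let $r<2$ bound the activity of the price jumps, and put
\begin{equation}\label{epsT}
\eps_T=(T/\log T^{-1})^{1-r/2}.
\end{equation}
Roughly speaking, our answer is that options reveal the variance path up to a perturbation with quadratic variation $\eps_T^2$, and no better. We work with bounded characteristics and prove three groups of results.

First, we bound the sum of the squared differences between the increments of $V$ and of $c$, for every $\Delta\le T$. For $r=1$, this sum tends to zero with no regularity assumption beyond $c$ being an It\^o semimartingale. Under a mean-square H\"older condition, it is $O(T^{2-r})$ after a negligible drift is removed. For $r>1$ it is $O(\eps_T^2)$ under a one-layer semimartingale condition with H\"older leverage. The reason that deep layers are not needed is that, at a fixed expiry, the approximation error is a martingale plus a drift. The squared increments of a martingale are controlled by its terminal value, however finely it is sampled.

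Second, we prove a converse. Take any two bounded variance processes, away from zero, whose difference has size, drift and volatility at most a small multiple of $\eps_T$. They can be embedded in two arbitrage-free models whose option prices agree up to any prescribed power of $T$, at all times, all levels of moneyness and all tenors of at least $T$.

Third, we solve the testing problem with infinite variation price jumps. For every $r<2$, the total variation of the volatility jumps, finite or not, can be estimated consistently. In the one-layer class and the Gaussian experiment of Section~\ref{sec:test}, infinite variation becomes detectable exactly at the jump size
\[
\sqrt{\Delta\log\Delta^{-1}}\vee\eps_T^2 .
\]
The second term is the \emph{square} of the limit $\eps_T$ on the accuracy for the level of $c$. Options therefore resolve volatility jumps that are much smaller than the error in volatility itself. For $\Delta\le T^2$, we also obtain the minimax rate $\eps_T^{\beta/2}$ for the activity index $\beta$ of these jumps.

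Our work draws on several earlier ideas. Expansions of $\LL_{t,\tau}$ at a fixed time are given in \citet{T19,T21}. Applying It\^o's formula to a price with frozen coefficients is familiar from decomposition formulas such as that of \citet{Alos}. Hiding variance behind small jumps is due to \citet{JR}. \citet{Liu} makes the hidden variance stochastic to obtain minimax rates for volatility of volatility and leverage from returns. The regularity classes and the logarithmically increased frequency in that paper are close to ours, but it considers neither options nor volatility jumps. For a directly observed process, thresholding goes back to \citet{Man}, tests on the type of jumps to \citet{AJ11} and \citet{ContM}, and activity estimators based on counts to \citet{AJ09} and \citet{Bull}. \citet{TT} study the jumps of the VIX, whose tenor is fixed. We know of no earlier minimax result for the variation or the activity of spot volatility jumps from options.

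Three limitations should be noted. Unlike \citet{CT23}, we bound the errors in aggregate, and we derive neither explicit higher-order terms nor a central limit theorem. Observation errors in $V$ are smaller than $\sqrt\Delta$, as in their test. Finally, our lower bounds concern option prices as functions of moneyness, that is, implied volatility surfaces. They do not cover procedures that also use high-frequency returns.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} states the expansion and its converse. Sections~\ref{sec:test} and~\ref{sec:beta} treat testing and estimation, and Sections~\ref{sec:p1} and~\ref{sec:p2} contain the proofs.

\section{Model and Assumptions}\label{sec:model}

We work on a filtered space $(\Omega,\F,(\F_t)_{t\in[0,2]},\Q)$ satisfying the usual conditions. Expectations are taken under the risk-neutral measure $\Q$, and the physical measure satisfies $\P\ll\Q$. Brackets of complex martingales are bilinear. Fix $r\in[1,2)$ and $K\ge1$.

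\subsection{Price and Volatility Dynamics}

\begin{assumption}\label{A1}
The log-price $x$ is an It\^o semimartingale with spot characteristics $(\alpha_t,c_t,\nu_t)$ relative to the truncation function $z\one_{\{|z|\le1\}}$. Moreover, $c_t=c_0+\int_0^tb_s\,ds+N_t$, where $N$ is a square-integrable martingale with $\langle N\rangle_t=\int_0^tq_s\,ds$, and
\[
|\alpha_t|+c_t+|b_t|+q_t+\int(|z|^r\wedge1)\,\nu_t(dz)\le K .
\]
\end{assumption}

This allows volatility jumps of any activity and any dependence between price and volatility. Define
\[
\varphi_t(u)=\ii u\alpha_t+\int(e^{\ii uz}-1-\ii uz\one_{\{|z|\le1\}})\,\nu_t(dz),\qquad \psi_t(u)=-\tfrac12u^2c_t+\varphi_t(u).
\]
Then $de^{\ii ux_t}=e^{\ii ux_{t-}}(\psi_t(u)\,dt+dm^u_t)$, where $m^u$ is $\ii u$ times the continuous martingale part $x^c$ of $x$ plus the compensated sum of the jumps $e^{\ii u\Delta x}-1$. The \emph{leverage coefficient} $\kappa_t(u)$ is the density of $\langle m^u,N\rangle$, and $\rho_t$ is the density of $\langle x^c,N\rangle$. For $u\ge1$, Assumption~\ref{A1} and the Kunita--Watanabe inequality give
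\begin{equation}\label{basic}
|\varphi_t(u)|\le Cu^r,\qquad |\rho_t|\le K,\qquad |\kappa_t(u)-\ii u\rho_t|\le Cu^{r/2}.
\end{equation}
We use progressively measurable versions that satisfy such bounds everywhere. Constants $C$ may change from line to line and depend only on fixed parameters such as $r$ and $K$.

For rates of convergence we need one of the following two conditions.

\begin{assumption}\label{A2}
For all $u\ge1$ and $s,t\in[0,2]$,
\[
\E|\varphi_t(u)-\varphi_s(u)|^2+\E|\kappa_t(u)-\kappa_s(u)|^2\le Ku^{2r}|t-s| .
\]
\end{assumption}

\begin{assumption}\label{A3}
For all $u\ge1$, we have $\varphi_t(u)=\varphi_0(u)+\int_0^tb^u_s\,ds+N^u_t$, where $N^u$ is a square-integrable martingale with absolutely continuous bracket and
\[
|b^u_t|^2+d\langle N^u,\overline{N^u}\rangle_t/dt\le Ku^{2r}.
\]
The density $\kappa'_t(u)$ of $\langle m^u,N-2u^{-2}N^u\rangle$ satisfies $\E|\kappa'_t(u)-\kappa'_s(u)|^2\le Ku^2|t-s|$.
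\end{assumption}

Assumption~\ref{A2} expresses mean-square H\"older continuity of $\alpha$, $\rho$, the jump sizes and the jump intensity. Assumption~\ref{A3} is designed for models such as $\nu_t=\lambda_t\nu$, where $\alpha$ and $\lambda$ are It\^o semimartingales and the covariation coefficients of $(c,\alpha,\lambda)$ with the price are H\"older. Neither condition imposes time regularity on $b$ or $q$, or a stable-like shape on $\nu_t$.

\subsection{Observation Scheme}

Let $\Dn=1/n$ and $t_i=i\Dn$. Let $T=T_n\to0$ be a positive integer multiple of $\Dn$. Contracts are rolled over every $T$ units of time: if $t_{i-1}\in[jT,(j+1)T)$, we use the expiry $\tau(i)=(j+2)T$. All tenors thus lie in $[T,2T]$. For $i=1,\dots,n$, put
\[
\Di V=V_{t_i,\tau(i)}-V_{t_{i-1},\tau(i)},\qquad \Di c=c_{t_i}-c_{t_{i-1}} .
\]
The frequency $u$ in \eqref{V} is the same at all times, so that the leading jump bias cancels in increments. Replacing $\LL$ by an estimator $\wh\LL$ computed from observed prices gives $\wh V$ and $\Di\wh V$.

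\begin{assumption}\label{A4}
For some $\iota>0$, with $\P$-probability tending to one, $|\wh\LL_{t,\tau}(u)-\LL_{t,\tau}(u)|\le\Dn^{1/2+\iota}$ for all pairs $(t,\tau)$ in use.
\end{assumption}

This is the order of magnitude of the errors in the test of \citet{CT23}.

\section{The Main Expansion Theorem and Its Converse}\label{sec:main}

We distinguish two cases, and in both we write $\eps=u^{r-2}$.
\begin{itemize}
\item[(I)] Assumptions~\ref{A1} and~\ref{A2} hold and $u=T^{-1/2}$. Then $\eps=T^{1-r/2}$.
\item[(II)] Assumptions~\ref{A1} and~\ref{A3} hold with $r>1$, and $u=(\gamma T^{-1}\log T^{-1})^{1/2}$, where $\gamma>0$ is small enough in terms of $r$, $K$ and $\iota$. Then $\eps\asymp\eps_T$.
\end{itemize}

\begin{theorem}\label{thm:main}
The following holds for all sufficiently small $T$, whatever the ratio $\Dn/T\le1$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{A1} holds and $u=T^{-1/2}$. Then $|V_{t,\tau}-c_t|\le CT^{1-r/2}$ for all pairs in use. If $r=1$, then $\E\sum_{i=1}^n(\Di V-\Di c)^2\to0$.
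\item[(b)] In cases (I) and (II),
\begin{equation}\label{exp}
\Di V=\Di c+\xi_i+d_i,\qquad \E\sum_{i=1}^n\xi_i^2\le C\eps^2,\qquad \max_i|d_i|\le C\Dn u^{r/2}=o(\sqrt{\Dn}).
\end{equation}
\item[(c)] If Assumption~\ref{A4} also holds in (a) or (b), then with $\P$-probability tending to one, $|\wh V_{t,\tau}-V_{t,\tau}|\le\sqrt{\Dn}$ for all pairs in use.
\end{enumerate}
\end{theorem}

On average, $\xi_i$ is of order $\eps\sqrt{\Dn}$. For $r=1$ this is the order $\sqrt{\Dn T}$ that \citet{CT23} obtain for each increment of a deep It\^o semimartingale with summable price jumps.

The next theorem shows that $\eps_T$ is a limit of the data and not of the estimator \eqref{V}. By the \emph{bracket density} of a special It\^o semimartingale we mean the density of the predictable bracket of its martingale part.

\begin{theorem}\label{thm:conv}
There is $K_0=K_0(r)$, and for every $p>0$ there is $\eta=\eta(r,p)>0$, such that the following holds for small $T$. Let $c^0$ and $c^1$ be It\^o semimartingales on one filtered space, with values in $[\frac14,2]$ and with drifts and bracket densities bounded by $1$. Suppose that $Y=c^1-c^0$ and its drift are bounded by $\eta\eps_T$, and that its bracket density is bounded by $\eta^2\eps_T^2$.

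Then, on an extension of the space, there are log-prices $x^0$ and $x^1$ with spot variances $c^0$ and $c^1$ that satisfy Assumptions~\ref{A1}--\ref{A3} and
\begin{equation}\label{mart}
e^x\text{ is a $\Q$-martingale},\qquad \int_{|z|>1}e^{2|z|}\,\nu_t(dz)\le K,
\end{equation}
all with $K=K_0$, and whose option prices satisfy
\[
|O^1_{t,\tau}(k)-O^0_{t,\tau}(k)|\le T^p\qquad\text{for all }k\in\R,\ t\ge0,\ t+T\le\tau\le2 .
\]
\end{theorem}

\begin{remark}\label{rem:loc}
Localization needs an argument here, because option prices depend on the future. Suppose that for each $m$ there are a model $(x^m,c^m)$ on the same filtered space that satisfies the relevant assumptions with a constant $K_m$, and stopping times $S'_m\le S_m$ with $\Q(S'_m>1)\to1$, such that
\[
(x,c)=(x^m,c^m)\text{ on }[0,S_m),\qquad \Q(S_m\le t+s\mid\F_t)\le K_ms\text{ on }\{t<S'_m\}.
\]
In a factor model, natural choices are the exit times from two nested compact sets. Then the statements of Theorem~\ref{thm:main} for $u=T^{-1/2}$ hold as bounds in probability, and Theorem~\ref{thm:point} below remains true.
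\end{remark}

\section{Testing for Infinite Variation Volatility Jumps}\label{sec:test}

Define
\[
J(h)=\sum_{0<t\le1}|\Delta c_t|\one_{\{|\Delta c_t|>h\}},\qquad J=J(0)\in[0,\infty].
\]
The volatility jumps have finite variation if and only if $J<\infty$. Our statistic is
\[
S_n(\ell)=\sum_{i=1}^n\bigl(|\Di\wh V|-\ell\bigr)_+ .
\]

\begin{theorem}\label{thm:point}
Suppose that Assumptions~\ref{A1} and~\ref{A4} hold, with any $r<2$, and let $u=T^{-1/2}$. Let $\ell_n\to0$ satisfy
\begin{equation}\label{ell}
T^{1-r/2}+\sqrt{\Dn\log n}=o(\ell_n).
\end{equation}
Then $S_n(\ell_n)\to J$ in $\P$-probability in $[0,\infty]$. The test that rejects when $S_n(\ell_n)>\log\ell_n^{-1}$ satisfies
\[
\P(\text{reject},\,J<\infty)\to0,\qquad \P(\{\text{accept}\}\cap\Omega')\to0
\]
for every event $\Omega'$ on which $J(h)/\log h^{-1}\to\infty$ in probability as $h\downarrow0$. Under Assumption~\ref{A2}, $T^{1-r/2}$ can be replaced by $T^{2-r}$ in \eqref{ell}.
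\end{theorem}

The choice $\ell_n=1/\log T^{-1}$ requires no knowledge of $r$. The alternatives covered include stable-like jumps of index $\beta>1$, for which $J(h)$ is of order $h^{1-\beta}$.

To state an optimality result, we fix an experiment. Let $p\ge3$ and $\vartheta>0$, suppose that $T\le\Dn^\vartheta$, and put $\delta=\Dn^p$. The data are
\begin{equation}\label{data}
\wh O_{t,\tau}(k)=O_{t,\tau}(k)+\delta G_{t,\tau,k},
\end{equation}
for all $t,\tau\in\Dn\mathbb Z$ with $0\le t\le1$ and $t+T\le\tau\le2$, and all $k\in\delta\mathbb Z$ with $|k|\le\log\delta^{-1}$. The $G_{t,\tau,k}$ are i.i.d.\ standard normal and independent of $\F$. We let $\wh\LL$ be the Riemann sum for \eqref{span}. Since $p$ is arbitrary, the lower bounds below persist at any polynomial precision.

Let $\MM=\MM(r,K)$ be the class of models that satisfy Assumptions~\ref{A1} and~\ref{A3}, condition \eqref{mart} and $\E[(d\P/d\Q)^2]\le K$. Fix $0\le A<A'$. The risk of a test $\phi$ at resolution $h$ is
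\[
\mathcal R_n(\phi,h)=\sup_{\MM}\P(\phi=1,\ J\le A)+\sup_{\MM}\P(\phi=0,\ J=\infty,\ J(h)\ge A').
\]

\begin{theorem}\label{thm:test}
Let $r\in(1,2)$, let $K$ be large enough in terms of $r$, and consider the experiment \eqref{data}. Let $h_n\in(0,1]$ and put
\[
h_n^*=\sqrt{\Dn\log\Dn^{-1}}\ \vee\ (T/\log T^{-1})^{2-r}.
\]
\begin{enumerate}
\item[(a)] If $h_n/h_n^*\to\infty$, then $\mathcal R_n(\phi_n,h_n)\to0$, where $\phi_n$ rejects when $S_n(\sqrt{h_nh_n^*})>(A+A')/2$ and $u$ is as in case (II).
\item[(b)] If $h_n/h^*_n\to0$, then $\inf_\phi\mathcal R_n(\phi,h_n)\to1$, where the infimum is over all tests.
\end{enumerate}
\end{theorem}

Part (a) uses \eqref{data} only through Assumption~\ref{A4}. The proof of (b) uses models with $\P=\Q$ and, under the null, continuous volatility. The proof also shows that the first term of $h_n^*$ is the boundary when the $c_{t_i}$ themselves are observed with errors as in \eqref{data}. For this problem, options are therefore as good as volatility itself if and only if $(T/\log T^{-1})^{2-r}=O(\sqrt{\Dn\log n})$. The lower bound for the first term uses a volatility of volatility that is bounded but varies within sampling intervals.

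\section{Estimating the Activity of Volatility Jumps}\label{sec:beta}

Let $\Lambda(y)$ be the $\P$-compensator, evaluated at time $1$, of the number of jumps with $|\Delta c_t|>y$. Stable-like volatility jumps of index $\beta$ correspond to the event
\[
\Omega_\beta=\bigl\{\text{for some }a\in[K^{-1},K],\ \ |\Lambda(y)-ay^{-\beta}|\le Ky^{-\beta/2}\text{ for all }y\in(0,1]\bigr\}.
\]
The remainder allowed here is the size of the Poisson fluctuations of the count. Let $f(y)=(|y|-1)_+\wedge1$. With $u$ and $\eps$ as in case (II), define
\[
\mathcal N_n(h)=\sum_{i=1}^nf(\Di\wh V/h),\qquad \wh\beta_n=\log_2\frac{\mathcal N_n(\eps)}{\mathcal N_n(2\eps)},
\]
and set $\wh\beta_n=0$ if the denominator vanishes.

\begin{theorem}\label{thm:beta}
Let $r\in(1,2)$, let $B\subset(0,2)$ be a compact interval of positive length, and let $K$ be large enough in terms of $r$ and $B$. In the experiment \eqref{data} with $\Dn\le T^2$,
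\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\MM,\,\beta\in B}\P\bigl(|\wh\beta_n-\beta|>M\eps_T^{\beta/2},\ \Omega_\beta\bigr)=0 .
\]
Moreover, for some $\eta_0>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\inf_{\wt\beta}\sup_{\MM,\,\beta\in B}\P\bigl(|\wt\beta-\beta|\ge\eta_0\eps_T^{\beta/2},\ \Omega_\beta\bigr)\ge\tfrac13 .
\]
\end{theorem}

Once $\Dn\le T^2$, faster sampling does not improve the rate. It is determined by the tenor and by the activity of the price jumps.

\section{Proofs for Section~\ref{sec:main}}\label{sec:p1}

We write $\Gamma$ for any quantity of the form $Ce^{Cu^2T}$. It is a constant if $u=T^{-1/2}$, and it equals $CT^{-C\gamma}$ in case (II). We take $\gamma$ small enough that $\Gamma Tu^r\to0$. Note that $1\le u^2T\le\Gamma$ and $uT\le1$ for small $T$.

\begin{proposition}\label{prop}
Suppose that Assumption~\ref{A1} holds, and let $a=jT$ and $\tau=a+2T$. Suppose that $\psi_t(u)=-\frac12u^2\zeta_t+\chi_t$, where $|\chi_t|\le Cu^r$ and $\zeta_t=\zeta_0+\int_0^tb^\zeta_s\,ds+N^\zeta_t$ is a complex It\^o semimartingale with
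\[
|\zeta_t|+|b_t^\zeta|+d\langle N^\zeta,\overline{N^\zeta}\rangle_t/dt\le C.
\]
Let $\varkappa$ be the density of $\langle m^u,N^\zeta\rangle$. Let $\bar\chi$ and $\bar\varkappa$ be $\F_a$-measurable with $|\bar\chi|\le Cu^r$ and $|\bar\varkappa|\le Cu$. Then, for $t\in[a,a+T]$,
\begin{equation}\label{rep}
V_{t,\tau}=\Re\bigl(\zeta_t-2u^{-2}\bar\chi+\tfrac12(\tau-t)\bar\varkappa\bigr)+R_t,
\end{equation}
where $|R_t|\le\Gamma Tu^r$ and
\begin{equation}\label{energy}
\E\sum_{a<t_i\le a+T}(\Di R)^2\le\Gamma\mathcal E,\qquad \mathcal E=T\int_a^\tau\E\bigl[1+|\chi_s-\bar\chi|^2+|\varkappa_s-\bar\varkappa|^2\bigr]\,ds .
\end{equation}
\end{proposition}

\begin{proof}
For $t\in[a,\tau]$, put $w_t=\frac12u^2(\tau-t)$ and
\[
Z_t=\exp\bigl(\ii ux_t-w_t\zeta_t+(\tau-t)\bar\chi-\tfrac12(\tau-t)w_t\bar\varkappa\bigr).
\]
Then $Z_\tau=e^{\ii ux_\tau}$ and $\Gamma^{-1}\le|Z_t|\le\Gamma$. The explicit time derivative of the exponent is $\frac12u^2\zeta_t-\bar\chi+w_t\bar\varkappa$.

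Let $\bar\nu_t(dz,dy)\,dt$ compensate the jumps of $(x,\zeta)$, and let $q^c$ be the density of $\langle\zeta^c,\zeta^c\rangle$. We apply It\^o's formula together with the identity
\[
e^{\ii uz-wy}-e^{\ii uz}+wy=e^{\ii uz}(e^{-wy}-1+wy)-wy(e^{\ii uz}-1).
\]
The last term combines with the continuous covariation to give $-w_t\varkappa_t$. Hence $Z$ has drift $Z_te_t$, where
\[
e_t=(\chi_t-\bar\chi)-w_t(\varkappa_t-\bar\varkappa)-w_tb^\zeta_t+\tfrac12w_t^2q^c_t+\int e^{\ii uz}(e^{-w_ty}-1+w_ty)\,\bar\nu_t(dz,dy).
\]
The jumps of $\zeta$ are bounded, so the last three terms are bounded by $\Gamma$. Since $|\varkappa_t|\le Cu$, we obtain
\begin{equation}\label{ebound}
|e_t|\le\Gamma\bigl(1+|\chi_t-\bar\chi|+|\varkappa_t-\bar\varkappa|\bigr)\le\Gamma u^r .
\end{equation}
The local martingale $Z-\int_a^\cdot Z_se_s\,ds$ is bounded and is therefore a martingale. Consequently,
\[
\E_t[e^{\ii ux_\tau}]=Z_t+P_t,\qquad P_t=\E_t\Bigl[\int_a^\tau Z_se_s\,ds\Bigr]-\int_a^tZ_se_s\,ds .
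\]
By \eqref{ebound}, $|P_t/Z_t|\le\Gamma Tu^r\le\frac12$ for small $T$. On $[a,a+T]$ we have $w_t\ge\frac12$. Taking moduli and logarithms gives \eqref{rep} with
\[
R_t=-w_t^{-1}\log|1+P_t/Z_t|,
\]
and the bound on $|R_t|$ follows.

The first term of $P$ is a martingale, so its increments are orthogonal. The squared increments of the second term sum to at most its squared total variation. By the Cauchy--Schwarz inequality and \eqref{ebound},
\begin{equation}\label{P}
\sup_t\E|P_t|^2+\E\sum_i|\Di P|^2\le C\,\E\Bigl(\int_a^\tau|Z_se_s|\,ds\Bigr)^2\le\Gamma\mathcal E .
\end{equation}

The map $z\mapsto\log|1+z|$ is Lipschitz on $\{|z|\le\frac12\}$, and $|\Di(1/w)|\le C\Dn/T$. Therefore
\[
|\Di R|\le\Gamma\bigl(|\Di P|+|P_{t_{i-1}}|\,(|\Di Z|+\Dn/T)\bigr).
\]
Next, $|\Di Z|\le\Gamma(|e^{\ii u\Di x}-1|+|\Di\zeta|+u^2\Dn)$. Since $|\psi_t(u)|\le Cu^2$,
\[
\E_{t_{i-1}}|e^{\ii u\Di x}-1|^2=2-2\Re\E_{t_{i-1}}[e^{\ii u\Di x}]\le Cu^2\Dn .
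\]
It follows that $\E_{t_{i-1}}|\Di Z|^2\le\Gamma\Dn/T$. There are $T/\Dn$ increments, so \eqref{P} implies \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop} to each of the $O(1/T)$ contracts. By \eqref{rep},
\[
\Di V=\Di\Re\zeta+\Di R+d_i,\qquad d_i=-\tfrac12\Dn\Re\bar\varkappa .
\]

(a) Take $\zeta=c$ and $\chi=\varphi(u)$, so that $\varkappa=\kappa(u)$. The choice $\bar\chi=\bar\varkappa=0$ gives the first claim.

Now let $r=1$ and $\alpha'_t=\alpha_t-\int_{|z|\le1}z\,\nu_t(dz)$. As $u\to\infty$, dominated convergence and \eqref{basic} show that $\varphi_t(u)/u\to\ii\alpha'_t$ and $\kappa_t(u)/u\to\ii\rho_t$, boundedly. For a bounded function $g$ on $[0,2]$, extended by zero, let $\bar g_j$ be its average over $[(j-1)T,jT]$. Jensen's inequality and the continuity of translations in $L^2$ give
\[
\sum_j\int_{jT}^{(j+2)T}|g_s-\bar g_j|^2\,ds\le\frac2T\int_0^{3T}\|g-g(\cdot-v)\|_{L^2}^2\,dv\to0 .
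\]
Choose $\bar\chi=\ii u\bar\alpha'_j$ and $\bar\varkappa=\ii u\bar\rho_j$, so that $d_i=0$. Since $Tu^2=1$, the sum over $j$ of the bounds \eqref{energy} tends to zero by dominated convergence.

(b) In case (I), take $\zeta=c$, $\chi=\varphi(u)$, $\bar\chi=\varphi_a(u)$ and $\bar\varkappa=\kappa_a(u)$. Assumption~\ref{A2} gives $\mathcal E\le CT^2(1+u^{2r}T)\le CT^{3-r}$. Summing over contracts proves the bound for $\xi_i=\Di R$.

In case (II), take $\zeta=c-2u^{-2}\varphi(u)$, $\chi=\bar\chi=0$ and $\bar\varkappa=\kappa'_a(u)$. Assumption~\ref{A3} gives $\mathcal E\le CT^2(1+u^2T)$. Hence
\[
\E\sum_{i=1}^n(\Di R)^2\le CT^{1-C\gamma}\le C\eps^2
\]
if $C\gamma<r-1$. The same assumption gives $\E\sum_i|\Di(\zeta-c)|^2\le Cu^{2r-4}=C\eps^2$. This proves the bound for $\xi_i=\Di R+\Di(\Re\zeta-c)$.

By the Kunita--Watanabe inequality, $|\kappa'_t(u)-\kappa_t(u)|\le Cu^{r-1}\le Cu^{r/2}$. So \eqref{basic} gives $|\Re\bar\varkappa|\le Cu^{r/2}$ in both cases. Finally, $\Dn u^{r/2}\le\sqrt{\Dn}\sqrt{Tu^r}=o(\sqrt{\Dn})$.

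(c) The proof of Proposition~\ref{prop} shows that $|\LL_{t,\tau}(u)|\ge\Gamma^{-1}$. On the event in Assumption~\ref{A4}, we get $|\wh V-V|\le\Gamma\Dn^{1/2+\iota}$. Since $T\ge\Dn$, this is eventually at most $\sqrt{\Dn}$ if $C\gamma<\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We first construct a signed jump density that imitates one unit of variance at all frequencies up to $U$. Let $U^2=8(p+2)T^{-1}\log T^{-1}$, and define $\eta$ by $\eta\eps_T=U^{r-2}$.

Write $\wh g(u)=\int e^{\ii uz}g(z)\,dz$. Fix a real even Schwartz function $g_0$ with $0\le\wh g_0\le1$ and $\wh g_0=1$ on $[-2,2]$, and put
\[
g(z)=Ug_0(Uz)e^{-z^2/(2T)},\qquad \mu=\tfrac12(g''+g').
\]
For a standard normal $G$, we have $\wh g(u)=\E[\wh g_0((u+G/\sqrt T)/U)]$. Hence
\begin{equation}\label{ghat}
0\le\wh g\le1,\qquad 1-\wh g(u)\le2e^{-U^2T/2}\quad\text{for }|u|\le U .
\end{equation}
Since $U^2T\ge1$, we also have $|\mu(z)|\le CU^3(1+U^4z^4)^{-1}e^{-z^2/(4T)}$ with an absolute constant $C$. Therefore
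\begin{equation}\label{mom}
\int|z|^re^{2|z|}|\mu(z)|\,dz\le CU^{2-r}.
\end{equation}
Integration by parts gives $\int\mu(z)\,dz=\int e^z\mu(z)\,dz=0$ and
\begin{equation}\label{mimic}
\int\bigl(e^{\ii uz}-1-\ii u(e^z-1)\bigr)\mu(z)\,dz=-\tfrac12(u^2+\ii u)\wh g(u).
\end{equation}
By \eqref{mom}, the modulus of \eqref{mimic} is at most $Cu^rU^{2-r}$ for $u\ge1$.

Now define
\[
\nu^0(dz)=U^{r-2}|\mu(z)|\,dz,\qquad \nu^1_t(dz)=\nu^0(dz)-Y_t\,\mu(z)\,dz .
\]
Since $|Y|\le U^{r-2}$, we have $0\le\nu^1_t\le2\nu^0$. Adjoin a Brownian motion and a Poisson random measure that are independent of the original space. By thinning the Poisson measure, construct $x^j$ with spot variance $c^j$, jump compensator $\nu^j_{t-}(dz)\,dt$ and drift $-\frac12c^j_t-\int(e^z-1-z\one_{\{|z|\le1\}})\,\nu^j_t(dz)$.

Conditionally on the original space, $x^j$ has independent increments. So $e^{x^j}$ is a martingale and
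\[
\LL^j_{t,\tau}(u)=\E_t\Bigl[\exp\int_t^\tau\psi^j_s(u)\,ds\Bigr].
\]
Moreover, with a deterministic function $\varphi^*$,
\[
\varphi^j_t(u)=-\tfrac12\ii uc^j_t+\varphi^*(u)+\tfrac j2\,Y_t\,(u^2+\ii u)\wh g(u),\qquad j=0,1.
\]
The martingale $m^u$ is orthogonal to all martingales of the original filtration, so $\kappa=\kappa'=0$. Assumptions~\ref{A1}--\ref{A3} and \eqref{mart} now follow from \eqref{mom}, the bound on \eqref{mimic} and the bounds on $Y$. The constants do not depend on $p$.

It remains to compare the option prices. We have
\[
\psi^1_t(u)-\psi^0_t(u)=-\tfrac12Y_t(u^2+\ii u)(1-\wh g(u)),\qquad \Re\psi^j_t(u)\le-u^2/8 .
\]
Since $|e^z-e^{z'}|\le|z-z'|e^{\Re z\vee\Re z'}$, it follows for $T\le\tau-t\le2$ that
\[
|\LL^1_{t,\tau}(u)-\LL^0_{t,\tau}(u)|\le|u^2+\ii u|\,(1-\wh g(u))\,e^{-u^2T/8}.
\]
In any model that satisfies Assumption~\ref{A1} and \eqref{mart}, we have $\E_t[e^{x_\tau-x_t}]=1$ and $\E_t[e^{x_t-x_\tau}]\le C$. Hence
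\begin{equation}\label{Obound}
0\le O_{t,\tau}(k)\le1\wedge Ce^{-|k|},\qquad O_{t,\tau}\text{ is $1$-Lipschitz}.
\end{equation}
We may therefore invert \eqref{span}. By \eqref{ghat},
\[
|O^1_{t,\tau}(k)-O^0_{t,\tau}(k)|\le\int(1-\wh g(u))e^{-u^2T/8}\,du\le4Ue^{-U^2T/2}+\frac{8}{UT}e^{-U^2T/8}.
\]
This is at most $T^p$ for small $T$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:loc}]
Fix $m$ and one contract, with $a$ and $\tau$ as in Proposition~\ref{prop}. Put $M_t=\E_t[e^{\ii ux^m_\tau}]$ and $D_t=\E_t[e^{\ii ux_\tau}]-M_t$. On $\{t<S'_m\}$, we have $|D_t|\le\E_t|D_\tau|\le CT$.

The function $H(z)=(T^2+|z|^2)^{1/2}$ is convex, and its Hessian is bounded below by $1/(C'T)$ on $\{|z|\le CT\}$. The first-order Taylor remainders of $H$ along the martingale $(D_{t_i})$ are nonnegative. On $\{a<S'_m\}$, their sum has $\F_a$-conditional expectation at most $CT$. Hence
\[
\E\Bigl[\one_{\{S'_m>1\}}\sum_i|\Di D|^2\Bigr]\le CT^2,
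\]
where the sum is over the increments computed from this contract.

On $\{S'_m>1\}$, we have $V-V^m=-w^{-1}\log|1+D/M|$, where $|M|\ge1/C$. Thus $|V-V^m|\le CT$ and
\[
|\Di(V-V^m)|\le C\bigl(|\Di D|+T|\Di M|+\Dn\bigr).
\]
Since $\E\sum_i|\Di M|^2\le1$, summing over contracts gives $\E[\one_{\{S'_m>1\}}\sum_{i=1}^n|\Di(V-V^m)|^2]\le CT$. Absorb this term in $\xi_i$ and let $m\to\infty$.
\end{proof}

\section{Proofs for Sections~\ref{sec:test} and~\ref{sec:beta}}\label{sec:p2}

For a fixed model, bounds in $\Q$-probability carry over to $\P$ by absolute continuity. On $\MM$ they do so uniformly, because $\P(E)\le\sqrt{K\Q(E)}$.

We use Bennett's inequality for martingales \citep[Appendix B]{SW} in the following weakened form. If $M_0=0$, $|\Delta M|\le a$ and $\langle M\rangle_t\le v$, then
\begin{equation}\label{ben}
\Q(|M_t|\ge y)\le2\exp(-\lambda y+va^{-2}e^{\lambda a}),\qquad\lambda>0 .
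\end{equation}
Let $c^{(a)}$ be $c$ minus the sum of its jumps of absolute size greater than $a$. Its drift is bounded by $K+K/a$. Its martingale part has jumps bounded by $a$ and bracket density at most $K$.

\begin{lemma}\label{lem:var}
Suppose that Assumption~\ref{A1} holds, $h_n\le1$, $\ell_n=o(h_n)$ and $\sqrt{\Dn\log n}=o(\ell_n)$. Suppose also that $\Di\wh V=\Di c+\xi_i+d_i$ with $\sum_i\xi_i^2=o_\P(\ell_n)$ and $\max_i|d_i|=o_\P(\ell_n)$. Then $S_n(\ell_n)\le J+o_\P(1)$. Moreover, for every $\eta\in(0,\frac14)$ and every sequence $A_n$ bounded away from zero,
\[
\P\bigl(J(h_n)\ge A_n,\ S_n(\ell_n)<(1-4\eta)A_n\bigr)\to0 .
\]
The conclusions are uniform over $\MM$ if the hypotheses are.
\end{lemma}

\begin{proof}
Write $\ell=\ell_n$ and $h=h_n$. Since $(|\xi|-\ell/4)_+\le\xi^2/\ell$,
\begin{equation}\label{sand}
\sum_i(|\Di c|-2\ell)_+-o_\P(1)\le S_n(\ell)\le\sum_i(|\Di c|-\ell/2)_++o_\P(1).
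\end{equation}
Apply \eqref{ben} with $a=\sqrt{\Dn/\log n}$, $\lambda=1/a$ and $y=(eK+2)a\log n$. This gives $\max_i|\Di c^{(a)}|\le C\sqrt{\Dn\log n}\le\ell/2$ outside an event of $\Q$-probability at most $2/n$. Off that event, the sum on the right of \eqref{sand} is at most $J$.

For the second claim, define
\[
\theta_i=t_i\wedge\inf\{t\ge t_{i-1}:|c_t-c_{t_{i-1}}|\ge\eta h\},\qquad I_i=\one_{\{|c_{\theta_i}-c_{t_{i-1}}|\ge\eta h\}},
\]
and
\[
a_i=I_i|c_{\theta_i}-c_{t_{i-1}}|,\qquad a'_i=I_i\Bigl(|c_{t_i}-c_{\theta_i}|+h^{-1}\sum_{\theta_i<t\le t_i}(\Delta c_t)^2+2\ell\Bigr).
\]
A jump larger than $h$ in $(t_{i-1},t_i]$ forces $I_i=1$ and cannot occur before $\theta_i$. If it occurs at $\theta_i$, its size is at most $a_i+\eta h$, and hence at most $a_i/(1-\eta)$. Therefore
\begin{equation}\label{aa}
J(h)\le\frac1{1-\eta}\sum_ia_i+\sum_ia'_i,\qquad (|\Di c|-2\ell)_+\ge a_i-a'_i .
\end{equation}
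Also, $\E[a'_i\mid\F_{\theta_i}]\le C(\sqrt{\Dn}+\Dn/h+\ell)I_i\le C\ell I_i$.

Let $i^*$ be the first index at which $\sum_{j\le i}a_j\ge A_n$, with $i^*=n$ if there is none. Then $\{i\le i^*\}\in\F_{t_{i-1}}$ and $\sum_{i\le i^*}I_i\le1+A_n/(\eta h)$. It follows that $\E\sum_{i\le i^*}a'_i=o(A_n)$. So $\sum_{i\le i^*}a'_i\le\eta A_n$ with probability tending to one.

Suppose that this holds and that $J(h)\ge A_n$. Then either $\sum_{i\le i^*}a_i\ge A_n$, or $i^*=n$ and the first part of \eqref{aa} gives $\sum_{i\le i^*}a_i\ge(1-\eta)^2A_n$. In both cases, the second part gives $\sum_i(|\Di c|-2\ell)_+\ge(1-3\eta)A_n$. The claim follows from \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
By Theorem~\ref{thm:main}(a) and (c), Lemma~\ref{lem:var} applies with $\xi_i=0$ and $h_n=\sqrt{\ell_n}$. Under Assumption~\ref{A2}, use \eqref{exp} instead. Since $J(h_n)\to J$, constant sequences $A_n$ give $S_n(\ell_n)\to J$. This implies the claim under the null. The choice $A_n=2\log\ell_n^{-1}=4\log h_n^{-1}$ with $\eta<\frac18$ gives the claim on $\Omega'$.
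\end{proof}

\begin{lemma}\label{lem:data}
In the experiment \eqref{data}, Assumption~\ref{A4} holds with $\iota=\frac12$, uniformly over $\MM$. Moreover, suppose that two random arrays $O$ and $O'$ on one space satisfy $\E|O_{t,\tau}(k)-O'_{t,\tau}(k)|\le\Dn^{2p+4}$ for every entry. Then the total variation distance between the laws of their noisy versions tends to zero.
\end{lemma}

\begin{proof}
For large $n$ there are at most $\Dn^{-p-3}$ entries. So $\max|G_{t,\tau,k}|\le\log n$ with probability tending to one. By \eqref{Obound}, the errors in $\wh\LL$ from discretization, truncation and noise then total at most $Cu^3\delta\log^2n=o(\Dn)$.

The total variation distance between $N(y,\delta^2)$ and $N(y',\delta^2)$ is at most $|y-y'|/\delta$. Summing over the entries bounds the distance in the second claim by $\Dn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Part (a) follows from Theorem~\ref{thm:main} in case (II) and Lemmas~\ref{lem:var} and~\ref{lem:data}, with $\ell_n=\sqrt{h_nh_n^*}$, $A_n=A'$ and $\eta$ small.

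For (b), a trivial test has risk at most one. Write $h=h_n$. By passing to subsequences, we may assume that $h=o(\eps_T^2)$ or that $h=o(\sqrt{\Dn\log n})$. In each case we construct two models in $\MM$ with $\P=\Q$, where model $0$ has continuous volatility. If $\mathrm{TV}_n$ is the distance between their data distributions, then every test satisfies
\begin{equation}\label{two}
\mathcal R_n(\phi,h)\ge1-\mathrm{TV}_n-\P^1\bigl(J<\infty\text{ or }J(h)<A'\bigr).
\end{equation}
Let $F$ be the multiple of $|y|^{-5/2}\one_{\{|y|\le2h\}}\,dy$ with $\int_{|y|>h}|y|\,F(dy)=2A'$. Then $\int y^2F(dy)=O(h)$. Consider Poisson jumps whose intensity, integrated over $[0,1]$, is $F$. They have infinite variation. Their variation above $h$ has mean $2A'$ and variance $O(h)$, so it exceeds $A'$ with probability tending to one.

\medskip\noindent\emph{Case 1: $h=o(\eps_T^2)$.} Take $\eta$ from Theorem~\ref{thm:conv} for the exponent $(2p+4)/\vartheta$. Let $Y$ be the pure-jump L\'evy martingale with L\'evy measure $F$, stopped when $|Y|>\eta\eps_T/2$. The probability of stopping is $O(h/\eps_T^2)\to0$. For large $n$, Theorem~\ref{thm:conv} applies to $c^0=1$ and $c^1=1+Y$. Lemma~\ref{lem:data} then gives $\mathrm{TV}_n\to0$, and the right side of \eqref{two} tends to one.

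\medskip\noindent\emph{Case 2: $h=o(\sqrt{\Dn\log n})$.} We replace the jumps by a local volatility, in the spirit of \citet{Gy}. Since options depend on integrated variance, we preserve the joint law of the increment and the integral over each sampling interval.

Fix $\sigma\in(0,\frac12)$, and let $\Pi$ be the image of $2\Dn F$ under $y\mapsto y/(\sigma\sqrt{\Dn})$. It is supported in $[-a,a]$ with $a^2=o(\log n)$, and $v=\int z^2\,\Pi(dz)=O(\Dn^{1/3})$. Let $X$ be a standard Brownian motion on $[0,1]$ plus an independent compensated jump process with intensity $\one_{\{s\ge1/2\}}\,ds\,\Pi(dz)$. Let $\pi_s(y,w)>0$ be the density of $(X_s,\int_0^sX)$. Put
\[
\Upsilon(\xi)=\int(|z|-|\xi|)_+\,\Pi(dz),\qquad \omega_s(y,w)=\one_{\{s\ge1/2\}}\int\Upsilon(\xi)\,\frac{\pi_s(y-\xi,w)}{\pi_s(y,w)}\,d\xi .
\]
The function $\Upsilon$ is even, is supported in $[-a,a]$ and has integral $v$. By the symmetry of $\Pi$ and Taylor's formula, the jump part of the generator of $X$ maps a test function $g$ to $\frac12\int\Upsilon(\xi)g''(\cdot+\xi)\,d\xi$. Hence $\pi$ is a weak solution of
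\[
\partial_s\pi=-y\,\partial_w\pi+\tfrac12\partial_y^2\bigl((1+\omega)\pi\bigr).
\]

We use the superposition principle of \citet[Theorem 2.5]{Tr}. It concerns a narrowly continuous curve of probability measures solving a Fokker--Planck equation whose Borel coefficients are integrable in space and time against that curve. It states that the curve gives the marginals of a solution of the corresponding martingale problem. The integrability holds here because $\int\omega_s\pi_s\le v$ and $\E|X_s|\le C$. We obtain a continuous martingale $X'$ with $X_0'=0$ and bracket density $1+\omega_s(X'_s,\int_0^sX')$, such that $(X'_s,\int_0^sX')$ has density $\pi_s$ for each $s>0$.

Next we show that $\omega$ is very small. The density $\pi_s$ is a mixture of translates of the centered Gaussian density $\pi^\circ_s$ with covariance matrix
\[
\Sigma_s=\begin{pmatrix}s&s^2/2\\ s^2/2&s^3/3\end{pmatrix},\qquad (\Sigma_s^{-1})_{11}=4/s\le8\quad\text{for }s\ge\tfrac12 .
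\]
Let $m\ge1$. Jensen's inequality and the joint convexity of $(y,z)\mapsto y^mz^{1-m}$ give
\[
\int\omega_s^m\pi_s\le v^m\sup_{|\xi|\le a}\iint\frac{\pi^\circ_s(y-\xi,w)^m}{\pi^\circ_s(y,w)^{m-1}}\,dy\,dw\le v^me^{4m^2a^2}=O(\Dn^{m/4}).
\]
Let $X''=\int\one_{\{\omega\le1\}}\,dX'$, with $\omega$ evaluated along $X'$. This martingale is continuous and has bracket density at most $2$. Since $(1+\omega)\one_{\{\omega>1\}}\le2\omega^m$,
\begin{equation}\label{close}
\E\langle X'-X''\rangle_1=O(\Dn^m)\qquad\text{for every }m .
\end{equation}

We now build the two models. Let $\wt c^{\,1}$ start at $1$ and move on $[t_{i-1},t_i]$ by $\sigma\sqrt{\Dn}\,X^{(i)}_{(t-t_{i-1})/\Dn}$, where the $X^{(i)}$ are independent copies of $X$. Freeze it at the first grid time $\varsigma$ with $|\wt c^{\,1}_\varsigma-1|>\frac14$. Define $\wt c^{\,0}$ in the same way from copies of $X'$. In each model, the filtration is generated by the copies as they run.

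Let $c^1$ be $\wt c^{\,1}$ stopped on leaving $[\frac12,\frac32]$. To obtain $c^0$, replace $X'$ by $X''$ in $\wt c^{\,0}$, keep the freezing time of $\wt c^{\,0}$, and stop on leaving $[\frac12,\frac32]$.

The moments of $X_1$, which equal those of $X'_1$, are bounded in $n$, because $va^k\to0$ for every $k$. By Doob's inequality, $\wt c^{\,j}$ therefore moves by at most $\frac18$ from the start of each interval, except with probability $O(\Dn^m)$. Off that event, $|\wt c^{\,j}-1|\le\frac38$ throughout. Together with \eqref{close} and Doob's inequality, this gives
\begin{equation}\label{cclose}
\Q\Bigl(\sup_{t\le2}|c^j_t-\wt c^{\,j}_t|>\Dn^m\Bigr)=O(\Dn^m)\qquad\text{for every $m$ and }j=0,1.
\end{equation}

Put $x^j=\int\sqrt{c^j}\,dW-\frac12\int c^j\,dt$ with an independent Brownian motion $W$. Both models belong to $\MM$. Let $\mathrm{BS}(y,k)$ be the Black--Scholes price per unit of strike with total variance $y_+$. It takes values in $[0,1]$ and is $1$-Lipschitz in $\sqrt{y_+}$. We have $O^j_{t,\tau}(k)=\E_t[\mathrm{BS}(\int_t^\tau c^j_s\,ds,k)]$. Define $\wt O^j$ in the same way from $\wt c^{\,j}$. By \eqref{cclose}, $\E|O^j-\wt O^j|=O(\Dn^m)$ for every $m$, uniformly over the entries.

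For grid times $t$ and $\tau$, the integral $\int_t^\tau\wt c^{\,j}_s\,ds$ is a function of the terminal values and the integrals of the copies. These pairs are i.i.d., with the same law $\pi_1$ in both models. So the arrays $\wt O^0$ and $\wt O^1$ have the same law, and Lemma~\ref{lem:data} gives $\mathrm{TV}_n\to0$.

By Kolmogorov's inequality, $\Q(\varsigma\le1)\le32\sigma^2$ for large $n$. The right side of \eqref{two} is thus at least $1-32\sigma^2-o(1)$. Letting $\sigma\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
\emph{Upper bound.} Since $r>1$ and $\Dn\le T^2$, we have $\Dn\le\eps^4$ for large $n$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:data}, with probability tending to one, $\Di\wh V=\Di c+\xi_i+O(\sqrt{\Dn})$ uniformly in $i$.

Put $a=\eps/32$, and call a jump of $c$ large if its absolute size exceeds $a$. Let $n_i$ be the number of large jumps in $(t_{i-1},t_i]$, and let $\bar n=\sum_in_i$. Under $\Q$, large jumps have intensity at most $C\eps^{-2}$. We claim that, for $h\in\{\eps,2\eps\}$,
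\begin{equation}\label{count}
\mathcal N_n(h)-\sum_{t\le1}f(\Delta c_t/h)=O_\P(1+\sqrt{\bar n}).
\end{equation}

Apply \eqref{ben} with $\lambda=a^{-1}\log(a^2/\Dn)$ and $y=4a$. The resulting bound is $C(\Dn/\eps^2)^4\le C\Dn^2$. So $\max_i|\Di c^{(a)}|\le\eps/4$ with probability tending to one. On this event, the intervals with $n_i=0$ contribute to \eqref{count} at most
\[
\sum_i\one_{\{|\xi_i|>\eps/2\}}\le4\eps^{-2}\sum_i\xi_i^2=O_\P(1).
\]
The intervals with $n_i\ge2$ contribute at most $\sum_in_i(n_i-1)$ in absolute value. This sum has expectation at most $C\Dn/\eps^4\le C$.

Since $f$ is $1$-Lipschitz, the Cauchy--Schwarz inequality bounds the contribution of the intervals with $n_i=1$ by
\[
C\eps^{-1}\sqrt{\bar n}\,\Bigl(\sum_in_i|\Di c^{(a)}|^2+\sum_i\xi_i^2+\bar n\Dn\Bigr)^{1/2}.
\]
The last two terms in parentheses are $O_\P(\eps^2)$. For the first, split $\Di c^{(a)}$ at each large jump time, where $c^{(a)}$ itself does not jump. Bound the part before the jump by the compensation formula, and the part after it by conditioning at the jump time. Each gives an expectation of at most $C\Dn/\eps^2\le C\eps^2$. This proves \eqref{count}.

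On $\Omega_\beta$, Lenglart's inequality under $\P$ gives $\bar n=O_\P(\eps^{-\beta})$ and
\[
\sum_{t\le1}f(\Delta c_t/h)=\frac1h\int_h^{2h}\Lambda(y)\,dy+O_\P(\eps^{-\beta/2}).
\]
Hence $\mathcal N_n(h)=a^*h^{-\beta}(1+O_\P(\eps^{\beta/2}))$ on $\Omega_\beta$, where $a^*\ge1/C$ does not depend on $h$. All bounds are uniform over $\MM$ and $\beta\in B$. Taking the ratio proves the upper bound.

\medskip\noindent\emph{Lower bound.} Let $\beta=\max B$, and take $\eta$ from Theorem~\ref{thm:conv} for the exponent $(2p+4)/\vartheta$. With a small constant $\eta'\le\eta/2$, put
\[
h=\eta'\eps_T,\qquad d=h^{\beta/2},\qquad\beta'=\beta-d,\qquad s_1=h^{-\beta}.
\]
Choose $s_0$ so large that $s_0^{-1/\beta}\le\frac14$ and $\int_{s_0}^\infty s^{-2/\beta}\,ds\le10^{-3}$. For $s>s_0$, define
\[
y_0(s)=s^{-1/\beta},\qquad y_1(s)=\begin{cases}s^{-1/\beta}&\text{if }s\le s_1,\\ h(s/s_1)^{-1/\beta'}&\text{if }s>s_1.\end{cases}
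\]
Take one Poisson process of points $(t,s)$ with unit intensity on $[0,2]\times(s_0,\infty)$, and attach independent symmetric signs. Let $c^j$ be $1$ plus the compensated sum of the jumps $\pm y_j(s)$. Then $Y=c^1-c^0$ has jumps bounded by $h$ and bracket density
\[
h^2s_1\int_1^\infty(s^{-1/\beta}-s^{-1/\beta'})^2\,ds\le Ch^{2-\beta}d^2=Ch^2 .
\]
Stop both processes when $|c^0-1|>\frac14$ or $|Y|>\eta\eps_T/2$. If $\eta'$ is small, this happens by time $1$ with probability at most $\frac1{10}$, and Theorem~\ref{thm:conv} applies. With $\P=\Q$, we obtain two models in $\MM$. By Lemma~\ref{lem:data}, the distance between their data distributions tends to zero.

Suppose that there is no stopping by time $1$. In model $0$, $\Lambda(y)=(y^{-\beta}-s_0)_+$, so $\Omega_\beta$ occurs if $K\ge\sqrt{s_0}$. In model $1$, $\Lambda(y)=(\Lambda^*(y)-s_0)_+$, where $\Lambda^*(y)=h^{-d}y^{-\beta'}$ for $y<h$ and $\Lambda^*(y)=y^{-\beta}$ for $y\ge h$. We have $h^{-d}\to1$ and, for $h\le y\le1$,
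\[
|y^{-\beta}-h^{-d}y^{-\beta'}|=y^{-\beta}\bigl((y/h)^d-1\bigr)\le2y^{-\beta/2}(h/y)^{\beta/2}\log(y/h)\le Cy^{-\beta'/2}.
\]
Also, $|\Lambda-\Lambda^*|\le\sqrt{s_0\Lambda^*}\le Cy^{-\beta'/2}$. So $\Omega_{\beta'}$ occurs in model $1$ if $K$ is large.

For any estimator $\wt\beta$, it follows that
\[
\P^0\bigl(|\wt\beta-\beta|\ge d/2,\ \Omega_\beta\bigr)+\P^1\bigl(|\wt\beta-\beta'|\ge d/2,\ \Omega_{\beta'}\bigr)\ge\tfrac45-o(1).
\]
Since $d\asymp\eps_T^{\beta/2}\sim\eps_T^{\beta'/2}$, this proves the lower bound.
\end{proof}

\end{document}
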